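\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\btau}{{\boldsymbol{\tau}}}
\newcommand{\Pout}{\mathbf{P}_{\cdot(-\mathcal{G}_k)}}
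\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\rep}{\mathrm{rep}}

\title[Replicability under positive dependence]{A filtering test for replicability with false discovery rate control under positive dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Filtering methods for replicability analysis use some studies to discard features before testing in the others. The ParFilter of Tran and Leung, which extends a two-study procedure of Bogomolov and Heller, controls the false discovery rate (FDR) in finite samples when the $p$-values within each study are independent. For dependent $p$-values, its guarantee needs a correction that grows as the logarithm of the number of selected features.

We treat positive regression dependence within studies. The uncorrected procedure fails there: at nominal level $0.05$ its FDR can exceed $0.199$. We restore finite-sample control by rounding the sizes of the selected sets up to a common point of a randomly shifted geometric grid. When these sizes are within a factor $\rho$ of each other, the rejection thresholds shrink by a factor below $e\rho$. When they agree asymptotically, a finer grid makes the factor $1+o(1)$ with probability tending to one. For unrestricted sizes, a correction of about $\log(1/q)$ suffices at level $q$, and no procedure can improve on it to first order. We also remove the need to specify in advance how the signals of a feature are divided among groups of studies, which extends both main theorems of Tran and Leung.
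\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A finding is more credible when several independent studies support it. High-throughput experiments allow this to be checked for thousands of features at once, but the measurements within one experiment are seldom independent. Neighbouring markers and co-regulated genes are familiar examples. This paper asks how much such dependence must cost a method that identifies replicated findings.

Suppose that $n$ studies examine the same $m$ features, and write $[m]=\{1,\dots,m\}$. For feature $i$ in study $j$ we have a base null hypothesis $H_{ij}$, a $p$-value $p_{ij}$ and possibly a covariate $x_{ij}$. A false $H_{ij}$ is called a \emph{signal}. Given a replicability level $u\in[n]$, the \emph{partial conjunction} (PC) null hypothesis of \citet{BH08} is
\[
H_i^{u/[n]}:\ \text{feature $i$ has fewer than $u$ signals}.
\]
We seek a rejection set $\hR\subseteq[m]$ whose false discovery rate
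\[
\FDR_\rep=\E\left[\frac{|\{i\in\hR: H_i^{u/[n]}\text{ is true}\}|}{|\hR|\vee1}\right]
\]
is at most a target $q\in(0,1)$.

Applying the BH procedure \citep{BH95} to one PC $p$-value per feature corrects for all $m$ features and often has little power. The ParFilter of \citet{TL25}, building on \citet{BoH18}, divides the studies into $K$ groups and gives group $k$ a share $w_kq$ of the level. Group $k$ corrects only for a set $\cS_k$ of features selected by the other groups. The two main theorems of \citet[Sec.~3.6]{TL25} give $\FDR_\rep\le q$ when the $p$-values are independent across features, and under arbitrary dependence when the thresholds of group $k$ are divided by $\sum_{r\le|\cS_k|}1/r$. This divisor is about $7.5$ for a thousand selected features.

For a single study, BH needs no correction under positive regression dependence on the set of true nulls, or PRDS \citep{BY01}. We determine what happens to the ParFilter under this assumption. Our contributions are as follows.

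\begin{enumerate}[(i)]
\item \emph{Control under PRDS at a vanishing cost.} We replace the sizes $|\cS_k|$, or their weighted analogues, by one randomly rounded number, and prove $\FDR_\rep\le q$ under PRDS for all $m$, $n$ and $u$ (Theorem~\ref{thm:main}$(i)$). If the sizes are within a factor $\rho$ of each other, the harmonic divisor is replaced by a number below $e\rho$. If they agree up to a relative error of order $m^{-1/2}$, then with probability $1-O(m^{-1/4})$ a finer rounding makes every rejection of the uncorrected ParFilter at level $(1-O(m^{-1/4}))q$ (Proposition~\ref{prop:cost}).

Randomly shifted grids are borrowed from computer science, where they appear in online bidding \citep{CKNY08} and in reproducible learning \citep{ILPS22}. Their role here is to make a quantity that depends on every study predictable without any one of them. \citet{XR23} use a different kind of random rounding, applied to $e$-values, in multiple testing.

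\item \emph{The worst case.} For unrestricted sizes, a divisor $\ell(w_kq)\sim\log(1/q)$ that does not depend on $m$ is enough (Theorem~\ref{thm:main}$(ii)$). This part adapts the FDR-linking argument of \citet{Su18}; the same constant appears in \citet{Xu25}. The new point is the converse. The constant is exactly optimal for the group-wise guarantee of the ParFilter, and it is optimal to first order among \emph{all} procedures controlling $\FDR_\rep$ (Theorem~\ref{thm:lower}). Su's lower bound concerns BH, and so has to use $p$-values that are not PRDS. We show that selection across studies produces the same worst case within PRDS.

\item \emph{No prespecified division of signals.} When $u<n$, the ParFilter fixes in advance how many of the $u$ signals each group must supply. \citet{TL25} identify this as the main cause of its weaker performance for $u<n$. We let the data determine the division for each feature. Both of their theorems continue to hold, with the same corrections (Theorem~\ref{thm:pooled}). The proof uses the nesting of PC nulls, as do the lower bounds on the number of signals in \citet{BHY09}.
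\end{enumerate}

The closest results under PRDS are of two kinds. \citet{Bog23} proves FDR control for PC $p$-values under positive dependence, with a correction for all $m$ features. \citet{BoH13} allow PRDS in a follow-up study, provided that the primary study has independent $p$-values or is corrected for arbitrary dependence. We know of no earlier finite-sample guarantee for selection across studies that allows PRDS in every study and avoids the harmonic correction.

Other approaches to filtering include AdaFilter \citep{Wang22}, whose FDR guarantee under dependence is asymptotic, and CoFilter \citep{DHHR}, which screens on the PC $p$-value itself and then rescales it. \citet{Tran26} sharpens AdaFilter for the family-wise error rate under independence. The joint mirror procedure of \citet{DHZ23} controls the FDR for independent features. See \citet{BoH23} for a survey.

Section~\ref{sec:prds} states the assumptions and shows why a correction is needed. Section~\ref{sec:method} gives the method and the main results, and Section~\ref{sec:discussion} discusses extensions and limitations. The proofs are in the appendices.

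\subsection{Additional notation}
Let $\bP=(p_{ij})$ and $\bX=(x_{ij})$. Subscripts select rows and columns, a dot means all of them, and a minus sign means a complement. Thus $\bP_{\cdot(-\cJ)}$ consists of the columns outside $\cJ$. Monotonicity is always coordinatewise. We write $I\{\cdot\}$ for an indicator, $[0:m]=\{0,\dots,m\}$, and
\[
\mathfrak h_s=\sum_{r=1}^s\frac1r,\qquad \psi(a)=a\Big(1+\log\frac1a\Big)\quad(0<a\le1).
\]
The function $\psi$ is increasing. For $\alpha\in(0,1)$, define $\ell(\alpha)>1$ by $\psi(\alpha/\ell(\alpha))=\alpha$. Then $\ell(0.05)\approx5.74$, $\ell(0.025)\approx6.57$, and $\ell(\alpha)\sim\log(1/\alpha)$ as $\alpha\to0$.

\section{Filtering with positively dependent $p$-values}\label{sec:prds}

All assumptions are made conditionally on $\bX$. We therefore treat $\bX$ as fixed, and every component of a procedure may depend on it. The first two assumptions follow from Assumptions 1--3 of \citet{TL25}.

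\begin{assumption}[Independent studies]\label{a:indep}
The columns of $\bP$ are mutually independent.
\end{assumption}

\begin{assumption}[Superuniform nulls]\label{a:valid}
If $H_{ij}$ is true, then $\Pr(p_{ij}\le t)\le t$ for all $t\ge0$.
\end{assumption}

\begin{assumption}[PRDS within each study]\label{a:prds}
If $H_{ij}$ is true and $B\subseteq[0,1]^m$ is an increasing Borel set, then $\Pr(\bP_{\cdot j}\in B\mid p_{ij}\le t)$ is non-decreasing over those $t$ with $\Pr(p_{ij}\le t)>0$.
\end{assumption}

Assumption~\ref{a:prds} holds for independent $p$-values, and for one-sided tests based on non-negatively correlated Gaussian statistics \citep{BY01}.

\subsection{The failure of the uncorrected procedure}
Take $n=u=2$ and $\alpha=q/2$, and let $\cS_1=\{i:p_{i2}\le\alpha\}$ and $\cS_2=\{i:p_{i1}\le\alpha\}$. The non-adaptive procedure of \citet{BoH18}, which is a special case of the ParFilter, rejects
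\begin{equation}\label{eq:two}
\cR(r)=\Big\{i\in\cS_1\cap\cS_2:\ p_{i1}\le\frac{\alpha r}{|\cS_1|},\ p_{i2}\le\frac{\alpha r}{|\cS_2|}\Big\}
\end{equation}
at the largest $r$ with $|\cR(r)|\ge r$.

The usual proof under PRDS requires that smaller $p$-values never lead to fewer rejections. Here, smaller $p$-values in study 1 enlarge $\cS_2$ and so tighten the threshold in study 2. True discoveries can then disappear just when a false one appears. Small fluctuations of $|\cS_2|$ are enough to break FDR control.

\begin{proposition}[Failure with nearly equal selected sets]\label{prop:fail}
Fix a positive integer $h$ and $\epsilon\in(0,1)$. There is a sequence of models satisfying Assumptions \ref{a:indep}--\ref{a:prds}, with mutually independent uniform null $p$-values, in which $\big||\cS_2|/|\cS_1|-1\big|\le2\epsilon$ with probability tending to one and procedure \eqref{eq:two} has
\[
\liminf\FDR_\rep\ge\alpha(1-\alpha)e^{-\alpha h}\,\mathfrak h_h .
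\]
\end{proposition}

For $q=0.05$ and $h=12$ the bound exceeds $0.056$. For $h=\lceil1/\alpha\rceil$ it is of order $q\log(1/q)$. The proof is in Appendix~\ref{app:fail}.

\section{The rounded ParFilter}\label{sec:method}

We use the framework of \citet{TL25}, with one constraint relaxed.

\begin{definition}[Testing configuration]
A testing configuration consists of a partition $\cG_1,\dots,\cG_K$ of $[n]$, positive weights $w_k$ that sum to one, and caps $u_{ik}\in[|\cG_k|]$ with
\[
\sum_{k\in[K]}u_{ik}\ge u\quad\text{for every }i\in[m].
\]
It may not depend on $\bP$. It is \emph{tight} if equality holds for every $i$. We write $\alpha_k=w_kq$.
\end{definition}

Each group $k$ has a selected set $\cS_k\subseteq[m]$, weights $\nu_{ik}\ge0$ with $\sum_{i\in\cS_k}\nu_{ik}=|\cS_k|$, a fixed $\lambda_k\in(0,1]$, and a correction factor $\hat\pi_k>0$. For each feature it also has local PC $p$-values
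\[
p_{ik}^{(1)}\le\dots\le p_{ik}^{(u_{ik})},
\]
which are functions of $\bP_{i\cG_k}$. Here $p_{ik}^{(v)}$ tests whether feature $i$ has fewer than $v$ signals in $\cG_k$.

If some $\cS_k$ is empty, nothing is rejected. Otherwise, for $i\in\cS_k$ and $r\in[0:m]$, let
\begin{equation}\label{eq:N}
\kappa_{ik}=\frac{\nu_{ik}\alpha_k}{|\cS_k|\hat\pi_k},\qquad
N_{ik}(r)=I\{p_{ik}^{(u_{ik})}\le\lambda_k\}\cdot\big|\{v\in[u_{ik}]:p_{ik}^{(v)}\le\kappa_{ik}r\}\big|.
\end{equation}
Thus $N_{ik}(r)$ is the number of signals that group $k$ claims for feature $i$. We pool these claims:
\begin{equation}\label{eq:R}
\cR(r)=\Big\{i\in\bigcap_k\cS_k:\sum_kN_{ik}(r)\ge u\Big\},\qquad
\hat r=\max\{r\in[0:m]:|\cR(r)|\ge r\}.
\end{equation}
The output is $\hR=\cR(\hat r)$. Since $\cR(r)$ grows with $r$, we have $|\hR|=\hat r$. For a tight configuration this is exactly the ParFilter (Appendix~\ref{app:equiv}). We call the procedure \emph{uncorrected} when $\hat\pi_k=\lambda_k=1$ for all $k$.

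Let $s_{ik}$ be the true number of signals of feature $i$ in $\cG_k$. Define
\[
\FDP_k=\frac{|\{i\in\hR:N_{ik}(\hat r)>s_{ik}\}|}{\hat r\vee1},\qquad\FDR_k=\E[\FDP_k].
\]
For a tight configuration, $\FDR_k$ is the group-wise error rate of \citet{TL25}. Our goal is
\begin{equation}\label{eq:goal}
\FDR_k\le w_kq\ \text{ for every }k\in[K],\qquad\text{and}\qquad\FDR_\rep\le q.
\end{equation}
Put $\cH_k=\{i:s_{ik}<u_{ik}\}$, and $p_{ik}^*=p_{ik}^{(s_{ik}+1)}$ for $i\in\cH_k$.

\begin{lemma}[One critical $p$-value per feature and group]\label{lem:basic}
We have $\FDR_\rep\le\sum_k\FDR_k$. Moreover, with $R=\hat r\vee1$,
\begin{equation}\label{eq:basic}
\FDP_k\le\sum_{i\in\cS_k\cap\cH_k}\frac{I\{p_{ik}^*\le\kappa_{ik}R\}}{R}.
\end{equation}
\end{lemma}

\begin{proof}
A false rejection has $\sum_kN_{ik}(\hat r)\ge u>\sum_ks_{ik}$, so $N_{ik}(\hat r)>s_{ik}$ for some $k$. Since the local PC $p$-values are ordered, $N_{ik}(\hat r)>s_{ik}$ implies $i\in\cH_k$ and $p_{ik}^*\le\kappa_{ik}\hat r$.
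\end{proof}

\subsection{Testing configuration}
The simplest choice is $\cG_k=\{k\}$, $w_k=1/n$ and $u_{ik}=1$, with $p_{ik}^{(1)}=p_{ik}$. A selected feature is then rejected when at least $u$ of its $p$-values pass their thresholds. This choice is now available for every $u$, whereas it is tight only for $u=n$.

\subsection{Local PC $p$-values}

\begin{condition}[Local PC $p$-values]\label{c:local}
One of the following holds.
\begin{enumerate}[(a)]
\item The values $p_{ik}^{(v)}$ are non-decreasing in $v$, and $p_{ik}^{(v)}$ is superuniform whenever $s_{ik}<v$.
\item With $n_k=|\cG_k|$, and $p_{(1)}\le\dots\le p_{(n_k)}$ the ordered entries of $\bP_{i\cG_k}$,
\[
p_{ik}^{(v)}=\min_{v\le l\le n_k}\frac{n_k-v+1}{l-v+1}\,p_{(l)}.
\]
\end{enumerate}
\end{condition}

Option (b) is the Simes PC $p$-value of \citet{BH08}. Under Assumptions \ref{a:indep} and \ref{a:valid} it is a special case of (a). It is ordered because, as $v$ increases, no coefficient decreases and the minimum is taken over fewer terms.

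\subsection{Selection rules}
The next two conditions are those of \citet{TL25}. We need the second only under independence.

\begin{condition}[Selection by the other groups]\label{c:select}
Each $\cS_k$ is a function of $\Pout$.
\end{condition}

\begin{condition}[Stability]\label{c:stable}
If two $p$-value matrices differ only in row $i$, and $i\in\cS_k$ for both, then they give the same $\cS_k$.
\end{condition}

\begin{example}[Selection by thresholding]\label{ex:select}
Fix cutoffs $c_1,\dots,c_K\in(0,1)$ and let
\[
\cS_k=\Big\{i:\sum_{l\ne k}\big|\{v\in[u_{il}]:p_{il}^{(v)}\le c_l\}\big|\ge u-u_{ik}\Big\}.
\]
Both conditions hold. For a tight configuration and $c_l=\alpha_l\wedge\lambda_l$, this is the rule recommended by \citet{TL25}.
\end{example}

\subsection{Local PC weights}

\begin{condition}[Construction of the weights]\label{c:weights}
One of the following holds for all $k$.
\begin{enumerate}[(a)]
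\item The weights $(\nu_{ik})_{i\in\cS_k}$ are a function of $\cS_k$ and $\bP_{(-\cS_k)\cG_k}$.
\item The weights $(\nu_{ik})_{i\in\cS_k}$ are a function of $\Pout$.
\item There are scores $a_{ik}\in(0,\infty)$, $i\in[m]$, such that $a_{ik}$ and $I\{i\in\cS_k\}$ are non-increasing functions of $\Pout$, and
\[
\nu_{ik}=\frac{a_{ik}|\cS_k|}{A_k},\qquad\text{where }A_k=\sum_{i\in\cS_k}a_{ik}.
\]
\end{enumerate}
\end{condition}

Options (a) and (b) are from \citet{TL25}. Under Condition~\ref{c:local}(b), option (c) holds for Example~\ref{ex:select} with any scores computed from the covariates. With unit scores, $A_k=|\cS_k|$. Section~\ref{sec:extensions} covers trained scores.

\subsection{Determining the thresholds}
Under Condition~\ref{c:weights}(c), the uncorrected procedure has $\kappa_{ik}=a_{ik}\alpha_k/A_k$. Only the denominators $A_k$ prevent it from being monotone. We replace them by a common number that has few possible values once any single $A_k$ is known.

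\begin{definition}[Rounded ParFilter]\label{def:round}
Fix a mesh $\delta\in(0,1]$ and draw $\xi\sim\mathrm{Unif}[0,1)$ independently of the data. If some $\cS_k$ is empty, reject nothing. Otherwise proceed as follows.
\begin{enumerate}[1.]
\item Let $D$ be the smallest point of the grid $\Gamma=\{e^{\delta(\xi+z)}:z\in\mathbb Z\}$ with $D\ge\max_kA_k$.
\item If $\min_kA_k<(1-\delta)D$, \emph{abstain}, that is, reject nothing.
\item Otherwise run \eqref{eq:N}--\eqref{eq:R} with $\lambda_k=1$ and $\hat\pi_k=D/A_k$, so that $\kappa_{ik}=a_{ik}\alpha_k/D$.
\end{enumerate}
\end{definition}

With $\delta=1$ the procedure never abstains.

\subsection{Main theoretical results}\label{sec:main}

\begin{theorem}[$\FDR_\rep$ control under positive dependence]\label{thm:main}
Suppose that Assumptions \ref{a:indep}--\ref{a:prds} and Conditions \ref{c:local}(b) and \ref{c:select} hold. Then \eqref{eq:goal} holds for each of the following procedures:
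\begin{enumerate}[(i)]
\item the rounded ParFilter with any fixed $\delta\in(0,1]$, under Condition~\ref{c:weights}(c);
\item procedure \eqref{eq:N}--\eqref{eq:R} with $\lambda_k=1$ and $\hat\pi_k=\ell(\alpha_k)\wedge\mathfrak h_{|\cS_k|}$, under Condition~\ref{c:weights}(b).
\end{enumerate}
\end{theorem}

To measure the cost of rounding, let $\hR^\circ_x$ be the output of the uncorrected procedure at level $x$, with the same selected sets and weights. Let $\rho=\max_kA_k/\min_kA_k$ when all $\cS_k$ are non-empty.

\begin{proposition}[The cost of rounding]\label{prop:cost}
The output $\hR$ of the rounded ParFilter has the following properties.
\begin{enumerate}[(i)]
\item If $\delta=1$, then $\hR^\circ_{q/(e\rho)}\subseteq\hR\subseteq\hR^\circ_q$.
\item If $\delta<1$, then $\Pr\big(\hR^\circ_{(1-\delta)q}\subseteq\hR\mid\bP\big)\ge1-(\log\rho)/\delta$.
\item Suppose that $\E(A_k/A-1)^2\le\eta^2$ for all $k$, for constants $A>0$ and $\eta\in(0,1)$. If $\delta=\sqrt\eta$, then
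\[
\Pr\big(\hR^\circ_{(1-\sqrt\eta)q}\subseteq\hR\big)\ge1-3\sqrt{K\eta}.
\]
\end{enumerate}
\end{proposition}

For instance, take identically distributed studies, singleton groups, unit scores and a common cutoff in Example~\ref{ex:select}. Suppose that $\E|\cS_k|$ is of order $m$ and that the features form independent blocks of bounded size. Then $(iii)$ applies with $\eta$ of order $m^{-1/2}$, so the protection against PRDS is asymptotically free. These assumptions concern power only, and Theorem~\ref{thm:main} does not use them.

The next theorem shows that some restriction on the $A_k$ is unavoidable, whatever procedure is used.

\begin{theorem}[The worst-case cost of positive dependence]\label{thm:lower}
Let $u=n\ge2$. Let $\hR$ be the ParFilter with singleton groups, $p_{ik}^{(1)}=p_{ik}$, the selection rule of Example~\ref{ex:select}, $\nu_{ik}=\lambda_k=1$, and constant factors $\hat\pi_k\ge1$. Put $\beta_k=\alpha_k/\hat\pi_k$ and $\beta=\sum_k\beta_k$, and let $\epsilon>0$.
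\begin{enumerate}[(i)]
\item There is an $m$ with the following property. Let $\cD$ be any procedure, possibly randomized, that for every fixed $m\times n$ matrix makes at least $|\hR|$ rejections with probability at least $\gamma$. Then
\[
\FDR_\rep(\cD)\ge\gamma\,\psi(\beta)-\epsilon
\]
in some model satisfying Assumptions \ref{a:indep}--\ref{a:prds}.
\item For each $k$, there is a model satisfying these assumptions in which $\FDR_k(\hR)\ge\psi(\beta_k)-\epsilon$.
\end{enumerate}
\end{theorem}

By $(ii)$, the constant $\ell(\alpha_k)$ in Theorem~\ref{thm:main}$(ii)$ cannot be lowered. Now take $w_k=1/n$, and ask for the smallest common constant $\hat\pi$ such that some procedure valid under PRDS always makes as many rejections as the ParFilter corrected by $\hat\pi$, for every $m$. By $(i)$ and Theorem~\ref{thm:main}$(ii)$, the answer lies between $\ell(q)$ and $\ell(q/n)$. The ratio of these bounds tends to one as $q\to0$. Finally, taking $\cD=\hR$ and $\hat\pi_k=1$ shows that the worst-case $\FDR_\rep$ of the uncorrected ParFilter is at least $\psi(q)$, and $\psi(0.05)>0.199$.

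Our last theorem returns to the two dependence settings of \citet{TL25}. Their main theorems are its special cases with a tight configuration.

\begin{theorem}[$\FDR_\rep$ control for any configuration]\label{thm:pooled}
Suppose that Assumption~\ref{a:indep} and Conditions \ref{c:local}(a) and \ref{c:select} hold. Then procedure \eqref{eq:N}--\eqref{eq:R} satisfies \eqref{eq:goal} in each of the following cases.
\begin{enumerate}[(i)]
\item The $p$-values within each study are independent, and Conditions \ref{c:stable} and \ref{c:weights}(a) hold. For each $k$, either $\hat\pi_k=\lambda_k=1$, or $\lambda_k\in(0,1)$ and
\begin{equation}\label{eq:storey}
\hat\pi_k=\frac{\max_{i\in\cS_k}\nu_{ik}+\sum_{i\in\cS_k}\nu_{ik}I\{p_{ik}^{(u_{ik})}>\lambda_k\}}{(1-\lambda_k)|\cS_k|}.
\end{equation}
\item The dependence within studies is arbitrary, Condition~\ref{c:weights}(b) holds, $\lambda_k=1$ and $\hat\pi_k=\mathfrak h_{|\cS_k|}$.
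\end{enumerate}
\end{theorem}

When $\lambda_k=1$ and the other components are held fixed, raising the caps enlarges every $\cR(r)$. The single choice $u_{ik}=|\cG_k|$ therefore makes every rejection of every tight configuration, including one chosen after seeing the data. The restriction to tight configurations can be costly even for very strong signals.

\begin{example}[A ceiling on the power of tight configurations]
Let $n=3$ and $u=2$. Suppose that each of $m_1$ replicated features has its signals in a uniformly random pair of studies, independently of $\bX$. A tight configuration with $K=1$ cannot filter on $p$-values. One with $K=2$ demands a signal in its singleton group. Let $B$ count the rejected replicated features with no signal in that group, and let $F$ count the false rejections. Then
\[
\FDP_1+\FDP_2\ge\frac{B+F}{m_1+F}\ge\frac B{m_1}.
\]
Under \eqref{eq:goal}, the expected fraction of replicated features discovered is therefore at most $2/3+q$. In contrast, three singleton groups with unit weights and Example~\ref{ex:select} discover all of them once the non-null $p$-values are small enough.
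\end{example}

\section{Discussion}\label{sec:discussion}

Positive dependence is harmless for BH, but it can invalidate selection across studies. When the selected sets have comparable sizes, rounding repairs this at a small cost. When their sizes are unrestricted, a factor of about $\log(1/q)$ must be paid.

\subsection{Extensions}\label{sec:extensions}
Three variants also satisfy \eqref{eq:goal} under the assumptions of Theorem~\ref{thm:main}$(i)$. They are verified at the end of Appendix~\ref{app:main}.
\begin{enumerate}[(a)]
\item \emph{No randomization.} Let $D$ be the smallest integer power of $2$ with $D\ge2\max_kA_k$, and never abstain. Then $\hat\pi_k<4\rho$.
\item \emph{A fallback.} For a fixed $\epsilon\in(0,1)$, run the rounded ParFilter at level $(1-\epsilon)q$. If it abstains, run the procedure of Theorem~\ref{thm:main}$(ii)$ at level $\epsilon q$.
\item \emph{Trained scores.} Let the scores and selection rules depend on a parameter $\vartheta$ in a countable set, with Condition~\ref{c:weights}(c) holding for each fixed $\vartheta$. Compute $\vartheta_k$ from $\Pout$ in any way. Use the common value if $\vartheta_1=\dots=\vartheta_K$, and abstain otherwise.
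\end{enumerate}

\subsection{Current limitations and future directions}
Under PRDS we do not estimate null proportions as in \eqref{eq:storey}, and for groups of several studies we treat only the Simes combination. We have not shown that the factor $e$ in Proposition~\ref{prop:cost} is optimal, and the gap between $\ell(q)$ and $\ell(q/n)$ remains open for fixed $q$. Our counterexamples are not Gaussian, and those of Theorem~\ref{thm:lower} use very large $m$ and conservative null $p$-values. They show what PRDS alone can guarantee, and do not predict the behaviour on typical data. We report no simulations.

\appendix

\section{Recovering the ParFilter}\label{app:equiv}

The ParFilter uses a tight configuration and one local PC $p$-value for each $(i,k)$, valid when $s_{ik}<u_{ik}$. Set every $p_{ik}^{(v)}$ equal to it, so that Condition~\ref{c:local}(a) holds. The ParFilter considers the sets
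\[
\cR^{\rm PF}(\mathbf t)=\bigcap_k\{i\in\cS_k:p_{ik}^{(u_{ik})}\le(\nu_{ik}t_k)\wedge\lambda_k\}.
\]
It uses the coordinatewise largest $\mathbf t$ satisfying $t_k\le t_k(|\cR^{\rm PF}(\mathbf t)|\vee1)$ for all $k$, where $t_k(r)=\alpha_kr/(|\cS_k|\hat\pi_k)$. By tightness, $\sum_kN_{ik}(r)\ge u$ forces $N_{ik}(r)=u_{ik}$ for all $k$, so $\cR(r)=\cR^{\rm PF}(\mathbf t(r))$.

The vector $\mathbf t(\hat r\vee1)$ is feasible. If a feasible $\mathbf t$ makes $r\ge1$ rejections, then $|\cR(r)|\ge r$, and so $r\le\hat r$. Hence $\mathbf t(\hat r\vee1)$ is the largest feasible vector. Its rejection set is $\hR$, both sets being empty if $\hat r=0$.

\section{Technical lemmas}

The first lemma is a form of the superuniformity lemmas of \citet{BR08} and \citet{RBWJ19}. We include the proof.

\begin{lemma}[Superuniformity at a monotone threshold]\label{lem:su}
Suppose that Assumptions \ref{a:indep}--\ref{a:prds} and Condition~\ref{c:local}(b) hold. Let $i\in\cH_k$ and $c\ge0$. Let $R$ be a bounded non-increasing function of $\bP_{\cdot\cG_k}$ with positive integer values. Then
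\[
\E\left[\frac{I\{p_{ik}^*\le cR\}}R\right]\le c.
\]
\end{lemma}

\begin{proof}
First let $p=p_{ij}$ for a true null $H_{ij}$, and let $R$ be such a function of $\bP_{\cdot j}$ alone. Summing over those $r\le\max R$ with $\Pr(p\le cr)>0$ gives
\[
\E\frac{I\{p\le cR\}}R\le c\sum_r\big[\Pr(R\le r\mid p\le cr)-\Pr(R\le r-1\mid p\le cr)\big].
\]
The event $\{R\le r-1\}$ is increasing. In each term after the first, the subtracted probability is therefore at least $\Pr(R\le r-1\mid p\le c(r-1))$. The sum telescopes to at most one.

In general, let $\cJ\subseteq\cG_k$ be the set of studies in which feature $i$ is null. Then $p_{ik}^*$ is the Simes combination of the $|\cJ|$ largest entries of $\bP_{i\cG_k}$, so it is at least the Simes combination of $\bP_{i\cJ}$. Let
\[
Q=\max\big\{l\in[0:|\cJ|]:|\{j\in\cJ:p_{ij}\le cRl/|\cJ|\}|\ge l\big\},\qquad R'=R\,(Q\vee1).
\]
Both are non-increasing. If $p_{ik}^*\le cR$, then $Q\ge1$. Hence
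\[
\frac{I\{p_{ik}^*\le cR\}}R\le\sum_{j\in\cJ}\frac{I\{p_{ij}\le cR'/|\cJ|\}}{R'}.
\]
Condition on the studies other than $j$. By the first paragraph, the $j$th term has expectation at most $c/|\cJ|$.
\end{proof}

\begin{lemma}[A sufficient condition for PRDS]\label{lem:suff}
Suppose that $\bP_{\cdot j}=f(Y,W)$, where the real variable $Y$ is independent of $W$ and $f$ is non-decreasing in $Y$. If $p_{ij}$ is a non-decreasing function of $Y$ alone, then the requirement of Assumption~\ref{a:prds} holds for $(i,j)$.
\end{lemma}

\begin{proof}
For an increasing set $B$, the function $y\mapsto\Pr(f(y,W)\in B)$ is non-decreasing. Conditioning on $p_{ij}\le t$ averages it over a lower half-line that grows with $t$.
\end{proof}

We also use three known facts.

\begin{lemma}[Facts from the literature]\label{lem:facts}
\leavevmode
\begin{enumerate}[(a)]
\item If $x_1,\dots,x_d\in[0,1]$ and $B_1,\dots,B_d$ are independent Bernoulli variables with means at least $1-\lambda>0$, then $\E[(1+\sum_lx_lB_l)^{-1}]\le[(1-\lambda)(1+\sum_lx_l)]^{-1}$.
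\item The order statistics of $d$ independent uniform variables satisfy $\Pr(U_{(l)}\le xl/d\text{ for some }l)=x$ for $x\in[0,1]$.
\item If $E_1,E_2,\dots$ are independent standard exponential variables, then $\inf_l(E_1+\dots+E_l)/l$ is uniform on $(0,1)$.
\end{enumerate}
\end{lemma}

Part (a) is Lemma 3 of \citet{RBWJ19}, extended to larger means by monotone coupling. Part (b) is due to \citet{Simes86}. Part (c) is classical, and is used for the same purpose as here in \citet[Sec.~2.2]{Su18}.

\section{Proof for Section~\ref{sec:prds}}\label{app:fail}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $m_0\to\infty$ and $s=m_0+h-1$. Take independent uniform variables $U_1,\dots,U_{m_0}$, and put $T=\lceil sU_{(1)}/\alpha\rceil$. There are three classes of features.
\begin{itemize}
\item $m_0$ features are null in study 1 only, with rows $(U_i,0)$.
\item $h-1$ replicated features carry labels $r=2,\dots,h$. The one labelled $r$ has row
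\[
\Big(0,\ \frac{\alpha r}{m_0\{1+\epsilon/(r-1/2)\}}\Big),
\]
whose second entry increases with $r$.
\item $2m_0$ further replicated features have $p_{i2}=1$. The first $\lfloor m_0(1-\alpha+\epsilon/T)\rfloor$ of them have $p_{i1}=0$, and the rest have $p_{i1}=1$.
\end{itemize}
Column 2 is deterministic, and column 1 is non-decreasing in the $U_i$. The assumptions thus hold, by Lemma~\ref{lem:suff}. For large $m_0$ we have $|\cS_1|=s$, and the law of large numbers gives $|\cS_2|/m_0=1+\epsilon/T+o_P(1)$. This proves the claim about the sizes. It also shows that, with probability tending to one, for each $r=2,\dots,h$,
\begin{equation}\label{eq:pass}
\text{the feature labelled $r$ belongs to $\cR(r)$ if and only if }r\le T.
\end{equation}
Features in the third class are never rejected.

For $t\in[h]$, let $\cE_t$ be the event that $T=t$ and $U_{(l+1)}>\alpha(h+l)/s$ for all $l\in[m_0-1]$. Suppose that $\cE_t$ and \eqref{eq:pass} hold. Then $\cR(t)$ contains one null feature and the features labelled $2,\dots,t$. For $t<r\le h$, the set $\cR(r)$ contains one null feature and at most $r-2$ others. For $r=h+l$, it contains at most $l$ null features and at most $h-1$ others. The procedure therefore makes exactly $t$ rejections, one of which is false.

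Put $z=\alpha h/s$. To compute $\Pr(\cE_t)$, choose the index of the minimum, require the other $U_i$ to exceed $z$, and apply Lemma~\ref{lem:facts}(b) to them after rescaling:
\[
\Pr(\cE_t)=m_0\cdot\frac\alpha s\cdot(1-z)^{m_0-1}\Big(1-\frac{(m_0-1)\alpha}{s(1-z)}\Big)\longrightarrow\alpha e^{-\alpha h}(1-\alpha).
\]
The events $\cE_t$ are disjoint. Summing $\Pr(\cE_t)/t$ over $t\in[h]$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:method}}

By Lemma~\ref{lem:basic}, it suffices to prove $\FDR_k\le\alpha_k$ in order to obtain \eqref{eq:goal}. Conditioning on $\Pout$ fixes $\cS_k$ and leaves the law of $\bP_{\cdot\cG_k}$ unchanged. We may assume that $\cS_k\ne\emptyset$, since otherwise $\FDP_k=0$.

\subsection{Proof of Theorem~\ref{thm:main} (control under positive dependence)}\label{app:main}

\begin{proof}[Proof for case (i)]
For a constant $d>0$, run \eqref{eq:N}--\eqref{eq:R} with $\lambda_l=1$ and $\kappa_{il}=a_{il}\alpha_l/d$ in every group $l$. Denote the resulting quantities by $\cR_d(r)$, $\hat r_d$ and $\FDP_k(d)$. The local PC $p$-values are non-decreasing in $\bP$, while the scores and selection indicators are non-increasing. Hence every $I\{i\in\cR_d(r)\}$, and so also $\hat r_d$, is non-increasing in $\bP$.

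Given $\Pout$, the scores $a_{ik}$ and their total $A_k$ are fixed. By \eqref{eq:basic} and Lemma~\ref{lem:su},
\begin{equation}\label{eq:fixedd}
\E[\FDP_k(d)\mid\Pout]\le\sum_{i\in\cS_k\cap\cH_k}\frac{a_{ik}\alpha_k}d\le\frac{\alpha_kA_k}d.
\end{equation}
Whenever the rounded ParFilter makes a rejection, $D$ belongs to
\[
\Gamma_k=\{d\in\Gamma:(1-\delta)d\le A_k\le d\}.
\]
Thus $\FDP_k\le\sum_{d\in\Gamma_k}\FDP_k(d)$. The set $\Gamma_k$ is determined by $\Pout$ and $\xi$, so \eqref{eq:fixedd} gives
\[
\E[\FDP_k\mid\Pout,\xi]\le\alpha_k\sum_{d\in\Gamma_k}\frac{A_k}d.
\]
Every measurable $\phi\ge0$ satisfies $\E\sum_{z\in\mathbb Z}\phi(\delta(\xi+z))=\delta^{-1}\int_{\mathbb R}\phi$. Averaging over $\xi$ and substituting $x=\log(d/A_k)$, we obtain
\[
\E[\FDP_k\mid\Pout]\le\frac{\alpha_k}\delta\int_0^{-\log(1-\delta)}e^{-x}\,dx=\alpha_k,
\]
where the upper limit is $\infty$ if $\delta=1$.
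\end{proof}

\begin{proof}[Proof for case (ii)]
Condition on $\Pout$, which fixes $\hat\pi_k$ and all $\kappa_{ik}$. If $\hat\pi_k=\mathfrak h_{|\cS_k|}$, the proof of Theorem~\ref{thm:pooled}$(ii)$ below applies, since it uses only the correction of group $k$.

Otherwise $\sum_{i\in\cS_k}\kappa_{ik}=a$, where $a=\alpha_k/\ell(\alpha_k)$, and we argue as in \citet{Su18}. For $x\in(0,1]$, let
\[
Q=\max\big\{r\in[0:m]:|\{i\in\cS_k\cap\cH_k:p_{ik}^*\le\kappa_{ik}r/x\}|\ge r\big\}.
\]
This is non-increasing in $\bP_{\cdot\cG_k}$. Suppose that $\FDP_k\ge x$, with numerator $v$. Then $v\ge1$ and $\hat r\le v/x$. Each of these $v$ features has $p_{ik}^*\le\kappa_{ik}v/x$, so $Q\ge1$. By Lemma~\ref{lem:su},
\[
\Pr(\FDP_k\ge x)\le\Pr(Q\ge1)\le\sum_{i\in\cS_k\cap\cH_k}\E\frac{I\{p_{ik}^*\le\kappa_{ik}(Q\vee1)/x\}}{Q\vee1}\le\frac ax.
\]
Therefore $\E[\FDP_k]\le\int_0^1\{1\wedge(a/x)\}\,dx=\psi(a)=\alpha_k$.
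\end{proof}

We now verify the variants in Section~\ref{sec:extensions}. For (a), take $\Gamma_k$ to be the set of integer powers of $2$ that are at least $2A_k$. Then $\sum_{d\in\Gamma_k}A_k/d\le1$. For (b), $\FDP_k$ is at most the sum of the values given by the two procedures. For (c), conditioning on $\Pout$ fixes $\vartheta_k$. Define $\FDP_k(d)$ using this value in every group. If a rejection is made, all groups did use this value, so the proof of case $(i)$ applies unchanged.

\subsection{Proof of Proposition~\ref{prop:cost} (the cost of rounding)}
Increasing the $\kappa_{ik}$ can only enlarge the output. If $\delta=1$, then $1\le D/A_k<e\rho$, which gives $(i)$.

For $(ii)$, we have $D/A_k\le1/(1-\delta)$ unless the procedure abstains. Given $\bP$, the variable $Y=\log(D/\max_kA_k)$ is uniform on $[0,\delta)$. Abstention requires $Y+\log\rho>-\log(1-\delta)\ge\delta$, which has probability at most $(\log\rho)/\delta$.

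For $(iii)$, let $Z=\max_k|A_k/A-1|$, so that $\E Z\le\eta\sqrt K$. If $Z\le1/2$, then $\log\rho\le\log\frac{1+Z}{1-Z}\le3Z$. If $Z>1/2$, then $3Z/\delta>1$. In both cases the conditional probability of failure is at most $3Z/\delta$, whose mean is at most $3\sqrt{K\eta}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} (the worst-case cost)}

Each study will encode its small null $p$-values in a monotone integer. These integers single out one batch of replicated features, whose size is chosen to maximize the false discovery proportion. That choice of size follows the informed adversary of \citet{Su18}. All other replicated features will be hidden among null features with identical rows.

\medskip\noindent\emph{Step 1: constants.}
Fix $\epsilon_0\in(0,1)$, and put $\beta_k'=(1-\epsilon_0)\beta_k$ and $\beta'=\sum_k\beta_k'$. Let $\Pi$ be a Poisson process of rate $\beta'$. By Lemma~\ref{lem:facts}(c), $\sup_{x>0}\Pi(x)/x$ is distributed as $\beta'/U$ with $U$ uniform, and $\E[1\wedge(\beta'/U)]=\psi(\beta')$. Take $b=2^l$ and $h=4^l$. By right-continuity and monotone convergence, we can fix $l$ so large that
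\begin{equation}\label{eq:poisson}
\E\Big[1\wedge\max_{r\in[h]}\frac{b\,\Pi(r/b)}r\Big]\ge\psi(\beta')-\epsilon_0.
\end{equation}
Put $L=(h+1)^h$. Let $J$ be a large integer and $M=J^4$. All limits below are as $J\to\infty$, with the other constants fixed. Study indices are read modulo $n$; note that $k-1\ne k$.

\medskip\noindent\emph{Step 2: latent variables.}
For each study $k$, take a rooted $M$-ary tree of depth $L$. Attach independent exponential variables with mean $M^L$ to the leaves of all the trees. For a node $x$, let $Z_x$ be the smallest leaf variable in its subtree. If $x$ has depth $\tau$, then $Z_x/M^\tau$ is standard exponential. For $r\in[h]$, let
\[
C_k(r)=h\wedge|\{x\text{ of depth 1 in tree }k:Z_x\le\beta_k'r/b\}|.
\]
Let $T_k\in[L]$ be the lexicographic rank of $(C_k(1),\dots,C_k(h))$ in $[0:h]^h$. Then $T_k$ determines $C_k$, and is a non-increasing function of the leaf variables of tree $k$. Write $\bT=(T_1,\dots,T_n)$.

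Let $C(r)=b\sum_kC_k(r)$, and let $r_\bT$ be the smallest maximizer of $C(r)/r$ over $[h]$. Put
\[
y_\bT=1\wedge\frac{C(r_\bT)}{r_\bT},\qquad g_\bT=r_\bT(1-y_\bT)\in[0:h].
\]
These formulas define $r_\btau$, $y_\btau$ and $g_\btau$ for every $\btau\in[L]^n$. The $M$ values at depth 1 of each tree converge in distribution to a unit Poisson process. Truncating the counts at $h$ does not affect $y_\bT$. So \eqref{eq:poisson} gives
\begin{equation}\label{eq:y}
\lim\E[y_\bT]\ge\psi(\beta')-\epsilon_0.
\end{equation}

\medskip\noindent\emph{Step 3: features.}
For $\btau\in[L]^n$, put $\theta_k(\btau)=M^{-\tau_{k-1}-1/2}$. Let $\mathbf z(\btau)$ be the row whose $k$th entry is $\theta_k(\btau)$ if $T_k\ge\tau_k$, and $1$ otherwise. There are four types of features. A feature \emph{of index $k$} is null in study $k$ and has a signal in every other study.
\begin{enumerate}[(F1)]
\item For each $\btau$, there is a batch of $g_\btau$ replicated features with row $\mathbf z(\btau)$.
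\item For each $k$ and each node $x$ of depth $\tau\in[L]$ in tree $k$, there are $b$ features of index $k$. Entry $k$ is $Z_x/M^\tau$ if $Z_x\le h$, and $1$ otherwise. Entry $k-1$ is $I\{T_{k-1}<\tau\}$. All other entries are $0$.
\item For each $(\btau,k)$, there are $J$ features of index $k$. Their row is $\mathbf z(\btau)$ with entry $k$ replaced by $1$.
\item For each $(\btau,k)$, there is a family of $2J/\theta_k(\btau)$ features of index $k$. Their row is $\mathbf z(\btau)$ with two changes. Entry $k$ is drawn independently of everything else: it is $\theta_k(\btau)$ with probability $\theta_k(\btau)$, which we call a \emph{hit}, and $1$ otherwise. Entry $k-1$ is replaced by $1$ unless $T_{k-1}>\tau_{k-1}$.
\end{enumerate}
The number $m$ of features is deterministic, and all null $p$-values are superuniform. Column $k$ is a non-decreasing function of the leaf variables of tree $k$ and the independent entries drawn in (F4) for index $k$. In particular, the columns are independent.

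We check PRDS using Lemma~\ref{lem:suff}. The null entries in (F3) are constant. In (F4), take $Y$ to be the null entry itself. In (F2), take $Y=Z_x$. By the memoryless property, the leaf variables in the subtree of $x$ equal $Z_x$ plus a vector independent of $Z_x$. So Assumptions \ref{a:indep}--\ref{a:prds} hold.

\medskip\noindent\emph{Step 4: the selected sets.}
Let $\cE$ be the event that each tree has at most $J$ leaf variables in $[0,h]$, and each family in (F4) has between $J$ and $3J$ hits. The first counts have mean at most $h$, and the second are binomial with mean $2J$. The number of families is fixed, so $\Pr(\cE)\to1$.

A member of $\cS_k$ has no entry equal to $1$ outside column $k$. On $\cE$, the members are counted as follows.
\begin{itemize}
\item Features of type (F2) and index $k$ are selected exactly when their depth is at most $T_{k-1}$. There are $b(M+\dots+M^{T_{k-1}})$ of them.
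\item Features of type (F4) and index $k$ can be selected only if $\tau_{k-1}\le T_{k-1}-1$. Each such family has at most $2JM^{T_{k-1}-1/2}=2M^{T_{k-1}}/J$ members.
\item Features of type (F2) or (F4) and index $j\ne k$ can be selected only if entry $j$ is below $1$. There are $O(J)$ of these, and $O(J)$ features of types (F1) and (F3).
\end{itemize}
Since $M^{T_{k-1}}\ge J^4$, for large $J$ we have on $\cE$
\begin{equation}\label{eq:size}
bM^{T_{k-1}}\le|\cS_k|\le\frac{bM^{T_{k-1}}}{1-\epsilon_0}\qquad\text{for all }k.
\end{equation}

\medskip\noindent\emph{Step 5: the number of rejections.}
By \eqref{eq:size}, the threshold for study $k$ in $\cR(r)$ is at least $\beta_k'r/(bM^{T_{k-1}})$. Take $J$ so large that $M^{-1/2}\le\beta_k'/b$ and $h/M\le c_k$ for all $k$. Then batch $\bT$ lies in $\cR(r_\bT)$.

Every node of depth 1 has in its subtree a node of depth $T_{k-1}$ with the same value of $Z$. Hence $\cR(r_\bT)$ also contains at least $bC_k(r_\bT)$ features of type (F2) and index $k$, for each $k$. It follows that $|\cR(r_\bT)|\ge g_\bT+C(r_\bT)\ge r_\bT$, and so
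\begin{equation}\label{eq:many}
|\hR|\ge r_\bT\quad\text{on }\cE.
\end{equation}

\medskip\noindent\emph{Step 6: proof of (i).}
On $\cE$, each batch $\btau\ne\bT$ shares its row with at least $J$ features whose PC null is true. If $T_k<\tau_k$ for some $k$, these are the features of type (F3) for $(\btau,k)$. Otherwise $T_j\ge\tau_j$ for all $j$ and $T_{k-1}>\tau_{k-1}$ for some $k$, and they are the hits in family $(\btau,k)$ of (F4).

Permute the features by an independent uniform permutation $\sigma$, and apply $\cD$ to the permuted matrix. This leaves $|\hR|$ unchanged. Condition on all the variables of Steps 2 and 3, on the permuted matrix, and on the randomization of $\cD$. The rejected positions are then fixed, and the feature at each position is uniformly distributed among the features with that row.

There are at most $hL^n$ replicated features. So on $\cE$, a given position holds a member of a batch other than $\bT$ with conditional probability at most $hL^n/J$. At most $g_\bT$ rejections come from batch $\bT$. If $\cE$ holds and $\cD$ makes at least $|\hR|$ rejections, then by \eqref{eq:many} its false discovery proportion has conditional mean at least
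\[
1-\frac{g_\bT}{r_\bT}-\frac{hL^n}J=y_\bT-\frac{hL^n}J.
\]
Given $\sigma$ and the variables of Steps 2 and 3, $\cD$ makes that many rejections with probability at least $\gamma$. Its $\FDR_\rep$, averaged over $\sigma$, is therefore at least $\gamma\,\E[y_\bT I\{\cE\}]-hL^n/J$.

Some fixed permutation attains this bound, and the permuted model still satisfies the assumptions. By \eqref{eq:y} and the continuity of $\psi$, the bound is at least $\gamma\psi(\beta)-\epsilon$ once $\epsilon_0$ is small and $J$ is large. These choices do not depend on $\cD$ or $\gamma$.

\medskip\noindent\emph{Step 7: proof of (ii).}
Fix $k$, and use $\beta_k'$ in place of $\beta'$ in Step 1. Delete types (F3) and (F4). For $j\ne k$, set all leaf variables of tree $j$ to $+\infty$, so that $C_j\equiv0$. Then \eqref{eq:size} and \eqref{eq:many} still hold, and \eqref{eq:y} holds with $\beta_k'$.

A rejected feature has no entry equal to $1$. Hence no feature of index $j\ne k$ is rejected, and $\hat r=O(J)$ on $\cE$. A batch $\btau\ne\bT$ either has an entry equal to $1$, or has $\tau_{j-1}<T_{j-1}$ for some $j$. In the second case its entry $j$ is at least $J^2M^{-T_{j-1}}$, while by \eqref{eq:size} the final threshold for study $j$ is at most $\hat rM^{-T_{j-1}}$. For large $J$, no such batch is rejected.

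All but $g_\bT$ of the rejected features are thus null in study $k$. By \eqref{eq:many}, $\FDP_k\ge y_\bT$ on $\cE$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:pooled} (control for any configuration)}

\begin{proof}[Proof for case (i)]
We adapt the leave-one-out argument of \citet{TL25}. Fix $i\in\cH_k$, and let $\cE_i=\{i\in\hR,\ N_{ik}(\hat r)>s_{ik}\}$. Let $\hat\pi_k^{-i}$ be \eqref{eq:storey} with term $i$ removed from the sum, or $1$ if $\lambda_k=1$.

Condition on all entries of $\bP$ other than $\bP_{i\cG_k}$. Consider the values of $\bP_{i\cG_k}$ for which $\cE_i$ occurs, assuming that there are any. For all these values, $i$ belongs to every $\cS_l$. By Condition~\ref{c:stable} they give the same sets $\cS_l$, and by Condition~\ref{c:weights}(a) the same weights. They give the same $\hat\pi_l$ for $l\ne k$, because $\bP_{\cdot\cG_l}$ is fixed. They also give $\hat\pi_k=\hat\pi_k^{-i}$, because $N_{ik}(\hat r)\ge1$ requires $p_{ik}^{(u_{ik})}\le\lambda_k$.

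Consequently the sets $\cR(r)\setminus\{i\}$ do not vary over these values. On $\cE_i$ we have $i\in\cR(r)$ for all $r\ge\hat r$, so $\hat r$ equals the constant
\[
r^*=\max\{r\in[m]:1+|\cR(r)\setminus\{i\}|\ge r\}.
\]
Thus $\cE_i$ implies $p_{ik}^*\le\nu_{ik}\alpha_kr^*/(|\cS_k|\hat\pi_k^{-i})$. Since $p_{ik}^*$ is superuniform and independent of the conditioning variables, the conditional mean of $I\{\cE_i\}/(\hat r\vee1)$ is at most $\nu_{ik}\alpha_k/(|\cS_k|\hat\pi_k^{-i})$ if $i\in\cS_k$. It is zero otherwise. Summing over $i$,
\begin{equation}\label{eq:loo}
\FDR_k\le\alpha_k\,\E\sum_{i\in\cS_k\cap\cH_k}\frac{\nu_{ik}}{|\cS_k|\hat\pi_k^{-i}}.
\end{equation}
This settles the case $\hat\pi_k=\lambda_k=1$.

For \eqref{eq:storey}, condition on $\Pout$ and then on $\bP_{(-\cS_k)\cG_k}$. The weights of group $k$ are now fixed. For $i'\in\cS_k\cap\cH_k$, the values $p_{i'k}^{(u_{i'k})}$ remain independent and superuniform. Let $\bar\nu=\max_{i'\in\cS_k}\nu_{i'k}$. Drop the terms outside $\cH_k$ from $\hat\pi_k^{-i}$, and apply Lemma~\ref{lem:facts}(a) with coefficients $\nu_{i'k}/\bar\nu$. For $i\in\cS_k\cap\cH_k$ with $\nu_{ik}>0$, this bounds the conditional mean of $1/(|\cS_k|\hat\pi_k^{-i})$ by
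\[
\Big(\bar\nu+\sum_{i'\in(\cS_k\cap\cH_k)\setminus\{i\}}\nu_{i'k}\Big)^{-1}\le\Big(\sum_{i'\in\cS_k\cap\cH_k}\nu_{i'k}\Big)^{-1}.
\]
The expectation in \eqref{eq:loo} is therefore at most one.
\end{proof}

\begin{proof}[Proof for case (ii)]
Condition on $\Pout$, which fixes $s=|\cS_k|$ and all $\kappa_{ik}$. We use the argument of \citet{BY01}. Since $R=\hat r\vee1\le s$,
\[
\frac{I\{p_{ik}^*\le\kappa_{ik}R\}}R\le\sum_{r=1}^{s-1}\frac{I\{p_{ik}^*\le\kappa_{ik}r\}}{r(r+1)}+\frac{I\{p_{ik}^*\le\kappa_{ik}s\}}s.
\]
The right side has mean at most $\kappa_{ik}\mathfrak h_s$. As $\sum_{i\in\cS_k}\kappa_{ik}=\alpha_k/\mathfrak h_s$, inequality \eqref{eq:basic} gives $\FDR_k\le\alpha_k$.
\end{proof}

\end{document}
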